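# The Largest Second Moment Sustained by the Semi-Discrete JKO Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-discrete Jordan-Kinderlehrer-Otto (JKO) scheme drives a cloud of $n$ points of $\mathbb R^d$ towards the standard Gaussian. It performs a JKO step of size $\tau$, then moves each point to the barycentre of its Laguerre cell. We ask how much of the Gaussian second moment $d$ it can keep in the long run, when the steps are exact and the initial cloud is the best possible. For all $n$, $d$ and $\tau$, the answer is at most

$$\sup_{0<k\le d}\ k\,\frac{\tau(n^{2/k}-1)}{1+\tau n^{2/k}},$$

and this value is attained up to an error $(1+\tau)\big(3+\sqrt{\min(d,2\ln n)}\big)$. In fixed dimension the answer is a staircase: if $n=\lceil\tau^{-\gamma/2}\rceil$ with $\gamma>0$ not an integer, it tends to $\min(\lfloor\gamma\rfloor,d)$ as $\tau\to0$. Finally, for $\tau\le1$, every iterate lies within squared Wasserstein distance $8\ln n/(2+\ln(1/\tau))$ of a contracted copy of the initial cloud, in every dimension. The main tool is an entropy inequality for upper envelopes of Gaussian densities.

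## Introduction

A normalising flow transports a data distribution to the Gaussian $\nu=\mathcal N(0,\mathrm{Id})$. One way to build it is to follow the Fokker-Planck equation, discretised in time by the JKO scheme [9]. Giton [5] solves each step from a point cloud through Kantorovich's duality, and takes the barycentres of the Laguerre cells as the next cloud. His experiment with $n=100$, $d=2$ and $\tau=0.1$ yields a cloud that passes a normality test. The obstacles to scaling that he reports are computational.

The existing analysis of such schemes gives upper bounds on the error. Leclerc, Mérigot, Santambrogio and Stra [10] prove convergence of a continuous-time version, assuming that the cells stay small. Gallouët, Mérigot and Natale [4] obtain rates for smooth solutions on compact domains. The closest work is by Gallouët, Giton and Kobeissi [3]. For a stochastic implementation of the scheme of [5], and under a separation assumption, they bound the long-time error by $\tau^{-1-(d+1)/4}n^{-1/(2d)}$, up to constants and logarithms.

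In the other direction, quantisation theory forbids errors of smaller order than $n^{-1/d}$ [6]. That bound does not involve $\tau$ and puts no restriction on the second moment. Flat clouds are also known to be bad fixed points of Lloyd's algorithm [12], but this concerns particular initial data.

We study an obstruction that holds for every initial cloud and persists with exact computations. Taking barycentres destroys the variance contained in the cells, and we determine how small this loss can be made. With the parameters of [5], no trajectory keeps more than $90\%$ of the Gaussian second moment. Keeping $90\%$ with the same time step in dimension $d$ requires $10^d$ points. When points are scarce, flat clouds turn out to be asymptotically the best ones for this criterion. To our knowledge, these bounds and the entropy inequality behind them are new.

## 1 Iterating JKO steps on a point cloud

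A *cloud* is a family $X=(x_1,\dots,x_n)$ of $n\ge2$ distinct points of $\mathbb R^d$. We set

$$\mu_X=\frac1n\sum_i\delta_{x_i},\qquad m(X)=|X|^2=\frac1n\sum_i\|x_i\|^2.$$

Scalar products of such families carry the same factor $1/n$. Let $g$ be the density of $\nu$, and let $W_2$ be the Wasserstein distance for the cost $\|x-y\|^2$. Up to an additive constant, the step of [5] is

$$F(X)=\min_\rho\ \mathrm{KL}(\rho\,|\,\nu)+\frac1{2\tau}W_2^2(\mu_X,\rho).\tag{1.1}$$

By [5, Section 3] and [3, Proposition 2.5], the minimiser is unique and has density

$$\rho_X(y)=g(y)\max_i\exp\left(\frac{2\phi_i-\|x_i-y\|^2}{2\tau}\right)\tag{1.2}$$

for some $\phi\in\mathbb R^n$. The *Laguerre cell* on which the $i$-th term is maximal has mass $1/n$, and sending this cell to $x_i$ is an optimal transport.

Let $\beta_i(X)$ be the barycentre of that cell for $\rho_X$. It lies in the interior of the cell, so $\beta(X)$ is again a cloud. A *trajectory* is a sequence $X^{j+1}=\beta(X^j)$, and we write $m_j=m(X^j)$. Our object of study is

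$$M(n,d,\tau)=\sup_{X^0}\ \limsup_{j\to\infty}\ m_j.$$

For real $k>0$, define

$$s_k=\frac{\tau(n^{2/k}-1)}{1+\tau n^{2/k}},\qquad U(n,d,\tau)=\sup_{0<k\le d}ks_k.$$

**Theorem 1.1.** *For all $n\ge2$, $d\ge1$ and $\tau>0$,*

$$U(n,d,\tau)-(1+\tau)\left(3+\sqrt{\min(d,2\ln n)}\right)\le M(n,d,\tau)\le U(n,d,\tau).$$

For fixed $\tau$, the choice $k=\min(d,\ln n)$ shows that $U$ is at least a constant times $\min(d,\ln n)$. Hence $M/U\to1$ as $n$ and $d$ tend to infinity, at any relative speed.

To locate the supremum, introduce

$$f_\tau(s)=\frac12\ln\frac{\tau+s}{\tau(1-s)},\qquad 0\le s<1.\tag{1.3}$$

We have $kf_\tau(s_k)=\ln n$, so $U=\ln n\cdot\max_{s\ge s_d}s/f_\tau(s)$. The derivative of $sf_\tau'-f_\tau$ is $sf_\tau''$, which has the sign of $2s-1+\tau$. This gives two regimes.

- If $\tau\ge1$, the best choice is $k=d$. We then set $s_\star=0$.
- If $\tau<1$, the ratio $f_\tau(s)/s$ decreases and then increases, with a minimum at some $s_\star\in(0,1)$. The best choice is $k=\min(d,k_\star)$, where $k_\star=\ln n/f_\tau(s_\star)$.

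In the second regime, $U=c_\tau\ln n$ for $d\ge k_\star$, with $c_\tau\sim2/\ln(1/\tau)$ as $\tau\to0$. The full-dimensional value $ds_d$ tends only to $2\tau\ln n/(1+\tau)$ as $d\to\infty$, so the supremum over $k$ cannot be dropped.

In both regimes, keeping a fraction $r\in[s_\star,1)$ of the Gaussian second moment requires

$$n\ge\left(\frac{\tau+r}{\tau(1-r)}\right)^{d/2}.$$

For $\tau=0.1$ and $r=0.9$, we have $rf_\tau'(r)=4.95>\ln10=f_\tau(r)$. Thus $r>s_\star$, and the condition reads $n\ge10^d$.

Since $W_2(\mu_X,\nu)\ge\sqrt d-\sqrt{m(X)}$, we also get a lower bound on the error. Whenever $s_d\ge s_\star$, every trajectory satisfies

$$\liminf_{j\to\infty}W_2(\mu_{X^j},\nu)\ge\frac{(1+\tau)\sqrt d}{2(1+\tau n^{2/d})}.$$

In fixed dimension, Theorem 1.1 leaves a gap of order one. The next theorem shows that the gap is real, because directions are gained one at a time.

**Theorem 1.2.** *Fix $d$, and let $k$ be an integer.*

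1. *If $0\le k<d$, then $M(n,d,\tau)\le k+C_d\big(n\tau^{(k+1)/2}\big)^{1/(4d)}$ for all $n$ and $\tau$, where $C_d$ depends only on $d$.*
2. *If $1\le k\le d$, $\tau\to0$ and $n\tau^{k/2}\to\infty$, then $\liminf M(n,d,\tau)\ge k$.*

*In particular, for non-integer $\gamma>0$, we have $M(\lceil\tau^{-\gamma/2}\rceil,d,\tau)\to\min(\lfloor\gamma\rfloor,d)$ as $\tau\to0$.*

The obstruction is also present after finitely many steps.

**Theorem 1.3.** *Let $\tau\le1$. In every dimension, for every initial cloud and every $j$,*

$$W_2^2\left(\mu_{X^j},\mu_{(1+\tau)^{-j}X^0}\right)\le m_j-(1+\tau)^{-2j}m_0\le\frac{8\ln n}{2+\ln(1/\tau)}.$$

In time $t$, the Fokker-Planck flow contracts the data by $e^{-t}$ and adds noise of second moment $(1-e^{-2t})d$. When $\ln n=o(d\ln(1/\tau))$, the scheme performs the contraction but adds only $o(d)$. Theorem 1.1 shows that the constant $8$ cannot be replaced by any number smaller than $2$.

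## 2 Rewriting a JKO step as an envelope of Gaussians

An *envelope* is a probability density

$$p(y)=\max_{1\le i\le n}e^{\alpha_i}g(y-z_i),$$

where $z$ is a cloud and each cell $L_i$, on which the $i$-th term is maximal, has mass $\pi_i>0$. The cells are convex polyhedra. The envelope is *balanced* if $\pi_i=1/n$ for all $i$.

Let $Y\sim p$, and let $I$ be the index of its cell. Define $b_i=\mathbb E[Y\,|\,I=i]$, $v_i=b_i-z_i$ and

$$P=\mathbb E\langle v_I,z_I\rangle,\qquad Q=\mathbb E\|v_I\|^2,\qquad\kappa=P+Q,\qquad H=-\sum_i\pi_i\ln\pi_i\le\ln n.$$

The density $p$ is Lipschitz, with $\nabla p=-(y-z_i)p$ on $L_i$. Hence every smooth vector field $\xi$ with bounded derivative satisfies

$$\mathbb E\operatorname{div}\xi(Y)=\mathbb E\langle Y-z_I,\xi(Y)\rangle.\tag{2.1}$$

**Lemma 2.1.** *We have $P>0$, $Q>0$, $\kappa<d$ and*

$$\mathbb E\|Y-b_I\|^2=d-\kappa,\qquad\mathbb E\|Y-z_I\|^2=d-P.\tag{2.2}$$

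*Moreover, $\mathbb E\psi(z_I)\le\mathbb E\psi(b_I)$ for every convex $\psi:\mathbb R^d\to\mathbb R$.*

*Proof.* Taking $\xi(y)=y$ in (2.1) gives $d=\mathbb E\|Y-b_I\|^2+\mathbb E\langle v_I,b_I\rangle$. This proves (2.2) and $\kappa<d$.

Let $\sigma_{il}\ge0$ be the integral of $p$ over the common facet of $L_i$ and $L_l$. The outer normal of $L_i$ on that facet points along $z_l-z_i$. Apply the divergence theorem to $\pi_iv_i=-\int_{L_i}\nabla p$. For any vectors $\xi_1,\dots,\xi_n$, we obtain

$$\mathbb E\langle v_I,\xi_I\rangle=\sum_{i<l}\sigma_{il}\frac{\langle z_i-z_l,\xi_i-\xi_l\rangle}{\|z_i-z_l\|}.$$

The choice $\xi_i=z_i$ gives $P>0$, and therefore $Q>0$. For smooth convex $\psi$, the choice $\xi_i=\nabla\psi(z_i)$ gives

$$\mathbb E\psi(b_I)-\mathbb E\psi(z_I)\ge\mathbb E\langle v_I,\nabla\psi(z_I)\rangle\ge0.$$

The general case follows by mollification. □

We now return to the scheme. Set $\theta=\tau/(1+\tau)$. Then

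$$\frac{\|y\|^2}2+\frac{\|y-x\|^2}{2\tau}=\frac1{2\theta}\left\|y-\frac x{1+\tau}\right\|^2+\frac{\|x\|^2}{2(1+\tau)}.$$

So $\rho_X$ is the law of $\sqrt\theta\,Y$, where $Y$ follows a balanced envelope with

$$z=\frac X{(1+\tau)\sqrt\theta},\qquad|z|^2=\frac{m(X)}{\tau(1+\tau)},\qquad\beta(X)=\sqrt\theta\,b.$$

Along a trajectory we index these objects by $j$. One step reads

$$z^{j+1}=\frac{z^j+v^j}{1+\tau},\qquad m_{j+1}=\frac{m_j}{(1+\tau)^2}+\theta(2P_j+Q_j).\tag{2.3}$$

Let $h(Y)=-\int p\ln p$. The same completion of the square, together with (2.2), gives

$$F(X)=\frac d2\ln\frac{2\pi e}\theta-h(Y)-\frac P2+\frac{m(X)}{2(1+\tau)}.\tag{2.4}$$

**Lemma 2.2.** *Along a trajectory, $F(X^j)$ is non-increasing and $m_j$ is bounded. As $j\to\infty$,*

$$P_j=\frac{m_j}{1+\tau}+o(1),\qquad Q_j=\theta m_j+o(1),\qquad\kappa_j=m_j+o(1).$$

*Proof.* Use $\rho_{X^j}$ and its cells as a competitor for $F(X^{j+1})$. This gives

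$$F(X^{j+1})\le F(X^j)-\frac1{2\tau}|X^{j+1}-X^j|^2.$$

Since $F\ge0$, the increments tend to zero. By (2.3), this means $|v^j-\tau z^j|\to0$. The sequence $m_j$ is bounded by (2.3), because $2P_j+Q_j\le2d$. Thus $P_j=\tau|z^j|^2+o(1)$ and $Q_j=\tau^2|z^j|^2+o(1)$. □

## 3 An entropy inequality for Laguerre cells

Lemma 2.2 reduces the problem to bounding $\kappa$ when the ratio $Q/P$ is known. The following theorem does so for every envelope, balanced or not.

**Theorem 3.1.** *Let $\lambda=Q/P$, and let $f_\lambda$ be given by (1.3). There exists $s\in[\kappa/d,1)$ such that*

$$H\ge\kappa\,\frac{f_\lambda(s)}s.$$

We use two classical facts.

- Let $q_t$ be the convolution of a probability density having Gaussian tails with $\mathcal N(0,t\,\mathrm{Id})$. Let $J=\int\|\nabla\ln q_t\|^2q_t$. For $t>0$, the entropy $-\int q_t\ln q_t$ has derivative $J/2$ (de Bruijn's identity), and $J'=-\int\operatorname{tr}[(\nabla^2\ln q_t)^2]\,q_t$. See [15].
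- A probability density $e^{-W}$ on a convex set, with $\nabla^2W\succ0$, has covariance at most $\int(\nabla^2W)^{-1}e^{-W}$. This is the Brascamp-Lieb inequality [1].

The idea of following an identity such as (2.1) along a semigroup appears in [11]. The comparison in Step 4 is inspired by the single-crossing property of [7].

*Proof.* **Step 1: Adding noise.** Let $Y_t=Y+\sqrt t\,N$, with $N\sim\nu$ independent of $Y$. Let $p_t$ be the density of $Y_t$, and $p_{i,t}$ its density given $I=i$. Put

$$S=-\nabla\ln p_{I,t}(Y_t),\qquad\bar S=-\nabla\ln p_t(Y_t)=\mathbb E[S\,|\,Y_t],\qquad\Delta(t)=\mathbb E\|S-\bar S\|^2.$$

The mutual information $h(Y_t)-h(Y_t\,|\,I)$ lies in $[0,H]$. By de Bruijn's identity its derivative is $-\Delta/2$. Therefore

$$2H\ge\int_0^\infty\Delta(t)\,\mathrm dt.\tag{3.1}$$

**Step 2: Using the continuity of $p$.** The convolution defining $p_t$ can be differentiated on either factor. This gives

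$$t\bar S=\mathbb E[Y_t-Y\,|\,Y_t]\qquad\text{and}\qquad\bar S=\mathbb E[Y-z_I\,|\,Y_t].$$

Hence $\zeta=(1+t)S-(Y_t-z_I)$ satisfies $\mathbb E[\zeta\,|\,Y_t]=0$. Define

$$u(t)=(1+t)\,\mathbb E\|S\|^2-d.$$

Integration by parts gives $\mathbb E\langle S,Y_t-z_I\rangle=d$. By (2.2), $\mathbb E\|Y_t-z_I\|^2=(1+t)d-P$. It follows that

$$\mathbb E\langle S-\bar S,\zeta\rangle=\mathbb E\langle S,\zeta\rangle=u,\qquad\mathbb E\|\zeta\|^2=(1+t)u-P.$$

The Cauchy-Schwarz inequality now yields

$$u^2\le\Delta\cdot\big((1+t)u-P\big).\tag{3.2}$$

**Step 3: Using the convexity of the cells.** Let

$$B=-\nabla^2\ln p_{I,t}(Y_t)=\frac{\mathrm{Id}}t-\frac{\operatorname{Cov}(Y\,|\,Y_t,I)}{t^2}.$$

Given $(Y_t,I)$, the law of $Y$ is a Gaussian of covariance $\frac t{1+t}\mathrm{Id}$ restricted to $L_I$. The Brascamp-Lieb inequality gives

$$\frac{\mathrm{Id}}{1+t}\preceq B\preceq\frac{\mathrm{Id}}t.\tag{3.3}$$

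So $D=(1+t)B-\mathrm{Id}$ is positive semi-definite, and it commutes with $B$. Since $\mathbb E\|S\|^2=\mathbb E\operatorname{tr}B$, we have

$$u=\mathbb E\operatorname{tr}D,\qquad u'=\mathbb E\operatorname{tr}B-(1+t)\,\mathbb E\operatorname{tr}B^2=-\mathbb E\operatorname{tr}(DB).$$

Apply the Brascamp-Lieb inequality again, this time to each $p_{i,t}$. With (2.2), it gives $(1+t)d-\kappa\le\mathbb E\operatorname{tr}B^{-1}$, that is, $\mathbb E\operatorname{tr}(DB^{-1})\le\kappa$. By Cauchy-Schwarz,

$$u^2\le\mathbb E\operatorname{tr}(DB)\cdot\mathbb E\operatorname{tr}(DB^{-1})\le-\kappa u'.\tag{3.4}$$

Set $r=\kappa/d$. Cauchy-Schwarz applied to $\mathbb E\langle S,Y_t-b_I\rangle=d$ gives $\mathbb E\|S\|^2\ge d/(1-r+t)$. Thus $u\ge\kappa/(1-r+t)>0$, and we may write

$$u(t)=\frac\kappa{a(t)+t},\qquad-t<a(t)\le1-r.$$

Inequality (3.4) says that $a$ is non-decreasing. Letting $t\to0$ in $a(t)>-t$ then shows that $a\ge0$.

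**Step 4: Replacing $a$ by a constant.** Since $P=\kappa/(1+\lambda)$, inequality (3.2) becomes

$$\Delta(t)\ge\frac{\kappa(1+\lambda)}{R_t(a(t))},\qquad R_t(a)=(a+t)(1+\lambda+\lambda t-a).$$

The function $R_t$ is a concave parabola, maximal at $a^*(t)=\frac12\big(1+\lambda+(\lambda-1)t\big)$. We claim that some constant $\bar a\in[0,1-r]$ lies between $a(t)$ and $a^*(t)$ for every $t>0$.

If $\lambda\ge1$, then $a^*\ge1$ and we take $\bar a=1-r$. If $\lambda<1$, then $a^*$ decreases and $a$ does not. So $\min(a,a^*)(t')\le\max(a,a^*)(t)$ for all $t,t'>0$, and we take $\bar a=\sup_{t'>0}\min(a,a^*)(t')$.

In both cases $R_t(\bar a)\ge R_t(a(t))>0$. By (3.1),

$$2H\ge\kappa\int_0^\infty\frac{1+\lambda}{R_t(\bar a)}\,\mathrm dt=\frac\kappa{1-\bar a}\int_0^\infty\left(\frac1{\bar a+t}-\frac\lambda{1+\lambda+\lambda t-\bar a}\right)\mathrm dt.$$

As $H$ is finite, $\bar a>0$. The last integral equals $\ln\frac{1+\lambda-\bar a}{\lambda\bar a}=2f_\lambda(1-\bar a)$. We conclude by taking $s=1-\bar a$. □

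**Corollary 3.2.** *Every envelope satisfies*

$$\kappa\le U(n,d,Q/P),\qquad\kappa\ln\frac{e\kappa}Q\le2H,\qquad2P\le H.$$

*Proof.* Let $s$ be given by Theorem 3.1, and put $k=\kappa/s\le d$. Then $kf_\lambda(s)\le\ln n$, which means $s\le\lambda(n^{2/k}-1)/(1+\lambda n^{2/k})$. This is the first inequality.

By concavity of the logarithm,

$$2f_\lambda(s)=\ln(1+s/\lambda)-\ln(1-s)\ge s\ln(1+1/\lambda)+s.$$

Since $1+1/\lambda=\kappa/Q$, this gives the second inequality.

Finally, (3.2) and $((1+t)u-2P)^2\ge0$ imply $\Delta(t)\ge4P/(1+t)^2$. Inserting this in (3.1) gives the third. □

## 4 The long-time second moment

This section proves Theorem 1.1.

### 4.1 The upper bound

Take a subsequence along which $m_j$ tends to its upper limit $m$. We may assume $m>0$. By Lemma 2.2, $\kappa_j\to m$ and $Q_j/P_j\to\tau$ along this subsequence. The definition of $U$ gives $U(n,d,\lambda)\le\max(1,\lambda/\tau)\,U(n,d,\tau)$. Corollary 3.2 therefore yields $m\le U(n,d,\tau)$.

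### 4.2 Constructing a good cloud

Suppose that a cloud lies in $\mathbb R^k\times\{0\}$. Then (1.2) is the product of its $k$-dimensional version and a centred Gaussian. Thus every trajectory in $\mathbb R^k$, with $k\le d$, is also a trajectory in $\mathbb R^d$. The next lemma shows that it suffices to find a cloud of low energy in $\mathbb R^k$.

**Lemma 4.1.** *Every trajectory in $\mathbb R^k$ satisfies*

$$\liminf_{j\to\infty}m_j\ge k\left((1+\tau)e^{-2F(X^0)/k}-\tau\right).$$

*Proof.* By (2.2) and Lemma 2.2, the envelope at step $j$ satisfies

$$\mathbb E\|Y\|^2=k+P_j+|z^j|^2=k+\frac{m_j}\tau+o(1).$$

Insert the bound $h(Y)\le\frac k2\ln(2\pi e\,\mathbb E\|Y\|^2/k)$ in (2.4). The last two terms of (2.4) cancel in the limit, so

$$F(X^0)\ge F(X^j)\ge-\frac k2\ln\frac{\tau+m_j/k}{1+\tau}+o(1).$$

This rearranges to the claim. □

We choose the cloud at random, following the soft-covering argument of information theory [8, 17]. Fix an integer $1\le k\le d$, and put

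$$s=s_k,\qquad\delta=\theta(1-s),\qquad w=s+\delta=\frac{\tau+s}{1+\tau}.$$

Then $w/\delta=n^{2/k}$. Draw $x_1,\dots,x_n$ independently from $\mathcal N(0,s\,\mathrm{Id})$ in $\mathbb R^k$. They are almost surely distinct. In (1.1), use the competitor

$$\rho=\frac1n\sum_i\mathcal N(x_i,\delta\,\mathrm{Id}).$$

It satisfies $W_2^2(\mu_X,\rho)\le k\delta$, and its average over the cloud is $\nu_w=\mathcal N(0,w\,\mathrm{Id})$.

The logarithm of the density of $\mathcal N(x,\delta\,\mathrm{Id})$ with respect to $\nu_w$ is

$$\ell(x,y)=\ln n+\frac{\|y\|^2}{2w}-\frac{\|y-x\|^2}{2\delta}.$$

Let $y=x_1+\sqrt\delta\,N$, with $N$ an independent standard Gaussian. Then $\ell(x_1,y)$ has mean $\ln n$ and variance $k(1-\delta/w)\le\min(k,2\ln n)$. For $i\ne1$, we have $\mathbb E[e^{\ell(x_i,y)}\,|\,x_1,y]=1$. By symmetry and Jensen's inequality,

$$\begin{aligned}\mathbb E\,\mathrm{KL}(\rho\,|\,\nu_w)&=\mathbb E\ln\Big(\frac1n\sum_ie^{\ell(x_i,y)}\Big)\le\mathbb E\ln\big(1+e^{\ell(x_1,y)-\ln n}\big)\\&\le\ln2+\mathbb E\big(\ell(x_1,y)-\ln n\big)_+\le\ln2+\tfrac12\sqrt{\min(k,2\ln n)}=:\eta.\end{aligned}$$

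Because the average of $\rho$ is $\nu_w$,

$$\mathbb E\,\mathrm{KL}(\rho\,|\,\nu)=\mathbb E\,\mathrm{KL}(\rho\,|\,\nu_w)+\frac k2(w-1-\ln w).$$

Moreover $\delta/\tau=1-w$. So some cloud $X^0$ satisfies $F(X^0)\le\eta-\frac k2\ln w$. Lemma 4.1 gives

$$\liminf_jm_j\ge k\big((\tau+s)e^{-2\eta/k}-\tau\big)\ge ks_k-2\eta(1+\tau).$$

It remains to pass to real $k$. Since $s_k<1$ decreases in $k$, replacing a real $k\ge1$ by $\lfloor k\rfloor$ lowers $ks_k$ by at most $1$. For $k<1$ we have $ks_k<1$. As $1+2\ln2<3$, Theorem 1.1 is proven. □

## 5 The case of a fixed dimension

The upper bound in Theorem 1.2 follows from a static estimate.

**Proposition 5.1.** *For every balanced envelope and every integer $0\le k<d$,*

$$\kappa\le k+C_d\big(nQ^{(k+1)/2}\big)^{1/(4d)}.$$

We write $\kappa$ as the mean trace of a matrix field lying between $0$ and $\mathrm{Id}$, and show that its $(k+1)$-th eigenvalue is small. Testing such a field against a Brenier map is an idea of Serre [13]. We need two known results.

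- Let $q=e^{-W}$ be a probability density with mean $b$ and $\nabla^2W\succeq\varepsilon\,\mathrm{Id}$. There is a symmetric field $0\preceq A\preceq\varepsilon^{-1}\mathrm{Id}$ such that $\int\langle y-b,\xi\rangle q=\int\operatorname{tr}(A\nabla\xi)\,q$ for all smooth bounded $\xi$ with bounded derivative. This is Fathi's result [2, Corollary 2.4].
- Let $q$ be a probability density with finite second moment, and let $\omega_d$ be the volume of the unit ball. There is a convex $1$-Lipschitz function $\psi$ on $\mathbb R^d$ whose gradient sends $q$ to the uniform measure on that ball. Its Alexandrov Hessian satisfies $\det\nabla^2\psi=q/\omega_d$ almost everywhere on $\{q>0\}$. This is due to Brenier and McCann [16, Theorems 2.12 and 4.8].

*Proof.* The constant $C_d$ may change from line to line.

**Step 1: A field with small divergence.** By (3.3), the first result applies to $p_{i,t}$ and gives a field $0\preceq A_{i,t}\preceq(1+t)\mathrm{Id}$. As $t\to0$, $p_{i,t}$ converges in $L^1$ to the density of $Y$ given $I=i$. Hence $A_{i,t}\,p_{i,t}$ converges weakly in $L^1$ along a subsequence.

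Gluing the limits over the cells, we get a symmetric field $0\preceq A\preceq\mathrm{Id}$ with $\mathbb E\langle Y-b_I,\xi\rangle=\mathbb E\operatorname{tr}(A\nabla\xi)$. Here and below, fields are evaluated at $Y$. Subtracting this from (2.1), we find that $K=\mathrm{Id}-A$ satisfies

$$0\preceq K\preceq\mathrm{Id},\qquad\mathbb E\operatorname{tr}(K\nabla\xi)=\mathbb E\langle v_I,\xi\rangle.\tag{5.1}$$

Applying (5.1) to cut-offs of $\xi(y)=y$ gives $\mathbb E\operatorname{tr}K=\kappa$.

Let $l=k+1$, let $\chi$ be the $l$-th largest eigenvalue of $K$, and let $\Lambda=\mathbb E\chi\le1$. Then $\kappa\le k+d\Lambda$, and we may assume $\Lambda>0$.

**Step 2: Testing with a Brenier map.** Let $\psi$ be given by the second result for $q=\chi p/\Lambda$. Insert the gradients of mollifications of $\psi$ in (5.1) and (2.1). These gradients have norm at most $1$. Their derivatives are positive semi-definite and converge almost everywhere to $\nabla^2\psi$. By Fatou's lemma and (2.2),

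$$\mathbb E\operatorname{tr}(K\nabla^2\psi)\le\sqrt Q,\qquad\mathbb E\operatorname{tr}\nabla^2\psi\le\sqrt d.$$

Let $e_l$ be the $l$-th smallest eigenvalue of $\nabla^2\psi$. The matrix $K$ dominates $\chi$ times an orthogonal projection of rank $l$, so $\operatorname{tr}(K\nabla^2\psi)\ge\chi e_l$. Also $\det\nabla^2\psi\le e_l^{\,l}(\operatorname{tr}\nabla^2\psi)^{d-l}$. Thus, almost everywhere,

$$\chi^{l+1}p\le\omega_d\Lambda\,\big(\operatorname{tr}(K\nabla^2\psi)\big)^l\big(\operatorname{tr}\nabla^2\psi\big)^{d-l}.$$

Take $d$-th roots and apply Hölder's inequality:

$$\Big(\mathbb E\big[(\chi^{l+1}p)^{1/d}\big]\Big)^d\le C_d\,\Lambda\,Q^{l/2}.\tag{5.2}$$

**Step 3: Bounding the density from below.** Consider the $n$ balls of radius $R$ centred at the points $b_i$. By (2.2), $Y$ falls outside their union with probability at most $d/R^2$. So, for every $\varepsilon>0$,

$$\mathbb P\big(p(Y)<\varepsilon/n\big)\le\frac d{R^2}+\varepsilon\omega_dR^d.$$

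Choose $R^2=8d/\Lambda$ and $\varepsilon=\Lambda/(8\omega_dR^d)$. The right-hand side is then $\Lambda/4$.

Since $\chi\le1$, we have $\mathbb P(\chi\ge\Lambda/2)\ge\Lambda/2$. So both $\chi\ge\Lambda/2$ and $p\ge\varepsilon/n$ hold with probability at least $\Lambda/4$. Now (5.2) gives

$$\Lambda^{3d/2+l+1}\le C_d\,nQ^{l/2}.$$

The exponent is at most $4d$ and $\Lambda\le1$, which proves the proposition. □

*Proof of Theorem 1.2.* By Lemma 2.2, $m_j=\kappa_j+o(1)$ and $\limsup Q_j\le\tau d$. The first statement therefore follows from Proposition 5.1.

For the second, we split $[0,1]^k$ into $n$ boxes of equal volume. Whenever a box must be divided into $i\ge2$ pieces, we cut its longest side in the ratio $\lfloor i/2\rfloor:\lceil i/2\rceil$. Ratios between side lengths never exceed $3$, so the final boxes have diameter at most $3\sqrt k\,n^{-1/k}$.

The standard Gaussian $\nu_{(k)}$ on $\mathbb R^k$, conditioned on $[-R,R]^k$, is the image of the uniform measure on $[0,1]^k$ by a product of quantile functions. This map is injective and Lipschitz. Let $X^0$ be the image of the centres of the boxes. Using the conditioned Gaussian in (1.1), we get

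$$F(X^0)\le-\ln\nu_{(k)}\big([-R,R]^k\big)+\frac{C_{k,R}}{\tau n^{2/k}}.$$

Apply Lemma 4.1, pass to the limit in $(n,\tau)$, and then let $R\to\infty$. This proves the second statement. The last assertion follows from the two statements and the bound $M\le U\le d$. □

## 6 The case of finitely many steps

We now prove Theorem 1.3. Lemma 2.2 says nothing about a given step, so we control $Q_j$ on average.

*Proof.* **Step 1: A martingale coupling.** By Lemma 2.1, $\mu_{X^{j+1}}$ dominates $\mu_{X^j/(1+\tau)}$ in the convex order. By induction, $\mu_{X^j}$ dominates $\mu_{(1+\tau)^{-j}X^0}$. Strassen's theorem [14] states that two measures in convex order admit a martingale coupling. The quadratic cost of such a coupling is the difference of the second moments. This proves the first inequality.

**Step 2: A bounded potential.** For a cloud $z$, define

$$G(z)=\inf_{\alpha\in\mathbb R^n}\left[\ln\int\max_ie^{\alpha_i}g(y-z_i)\,\mathrm dy-\frac1n\sum_i\alpha_i\right].$$

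The integral is at least $e^{\max\alpha_i}$, and it is at most $n$ when $\alpha=0$. Hence $0\le G\le\ln n$.

By Section 2, every cloud $z$ carries a balanced envelope $p$. Let $\alpha$ be its weights. For any $z'$ and $\alpha'$, Jensen's inequality gives

$$\begin{aligned}\ln\int\max_ie^{\alpha_i'}g(y-z_i')\,\mathrm dy&\ge\mathbb E\ln\frac{e^{\alpha_I'}g(Y-z_I')}{p(Y)}\\&=\frac1n\sum_i(\alpha_i'-\alpha_i)+\langle v,z'-z\rangle-\frac12|z'-z|^2.\end{aligned}$$

The case $z'=z$ shows that $G(z)=-\frac1n\sum_i\alpha_i$. Therefore

$$G(z')\ge G(z)+\langle v,z'-z\rangle-\frac12|z'-z|^2.\tag{6.1}$$

In particular, $G(b)\ge G(z)+Q/2$.

By (6.1), the function $r\mapsto G(rb)+r^2|b|^2/2$ has a supporting line at each $r>0$, so it is convex. Hence $r\mapsto G(rb)$ is locally Lipschitz. Its derivative is almost everywhere $P(rb)/r$, where $P(rb)$ refers to the balanced envelope centred at $rb$. By Corollary 3.2, this is at most $\ln n/(2r)$. Integrating from $1/(1+\tau)$ to $1$ and using (2.3), we obtain

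$$Q_i\le2\big(G(z^{i+1})-G(z^i)\big)+\tau\ln n.\tag{6.2}$$

**Step 3: Summing over the steps.** Let $L=\ln(1/\tau)$. Combine the second inequality of Corollary 3.2 with $\ln x\ge1-1/x$ at $x=\tau\kappa_i/Q_i$. This gives

$$(2+L)\kappa_i\le2\ln n+Q_i/\tau.\tag{6.3}$$

For $0\le i<j$, set $w_i=(1+\tau)^{-2(j-1-i)}$. These weights increase to $1$, and $\theta\sum_iw_i\le1/(2-\theta)\le2/3$. Since $0\le G\le\ln n$, summation by parts gives

$$\sum_{i<j}w_i\big(G(z^{i+1})-G(z^i)\big)\le\ln n.$$

From (2.3), (6.2) and (6.3), we conclude that

$$m_j-(1+\tau)^{-2j}m_0\le2\theta\sum_{i<j}w_i\kappa_i\le\frac{2\ln n}{2+L}\left(3\theta\sum_{i<j}w_i+\frac{2\theta}\tau\right)\le\frac{8\ln n}{2+L}.$$

This proves the second inequality. □

## 7 Conclusion

Solving the dual problem of [5] exactly does not make the scheme scale with the dimension. For small $\tau$, keeping a fixed fraction of the Gaussian second moment requires $\ln n$ to be at least of order $d\ln(1/\tau)$. Theorem 1.1 gives the optimal constant for each fixed $\tau$ as $n,d\to\infty$. In fixed dimension, Theorem 1.2 locates the $d$ thresholds $n\approx\tau^{-k/2}$ at which one more direction can be sustained.

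These results concern the Gaussian target and exact steps. They do not cover Monte Carlo barycentres or the parametric potentials of [5, Section 5]. The upper bounds on the second moment hold for every initial cloud, whereas the matching examples use specially chosen clouds. We make no claim that typical data attain them. The limit of $M$ when $n\tau^{k/2}$ tends to a positive constant is not determined here.

## Bibliography

[1] H. J. Brascamp and E. H. Lieb. "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation". In: *Journal of Functional Analysis* 22 (1976), pp. 366–389.

[2] M. Fathi. "Stein kernels and moment maps". In: *Annals of Probability* 47 (2019). arXiv: 1804.04699.

[3] T. O. Gallouët, Q. Giton, and Z. Kobeissi. *Iterating semi-discrete JKO steps by stochastic approximation*. 2026. arXiv: 2612.26235.

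[4] T. O. Gallouët, Q. Mérigot, and A. Natale. "Convergence of a Lagrangian discretization for barotropic fluids and porous media flow". In: *SIAM Journal on Mathematical Analysis* 54 (2022). arXiv: 2105.12605.

[5] Q. Giton. *M2 Internship Report: Continuous Normalising Flow*. Université Paris-Saclay, 2024.

[6] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[7] D. Guo, Y. Wu, S. Shamai, and S. Verdú. "Estimation in Gaussian noise: properties of the minimum mean-square error". In: *IEEE Transactions on Information Theory* 57 (2011).

[8] M. Hayashi. "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel". In: *IEEE Transactions on Information Theory* 52 (2006).

[9] R. Jordan, D. Kinderlehrer, and F. Otto. "The variational formulation of the Fokker-Planck equation". In: *SIAM Journal on Mathematical Analysis* 29 (1998), pp. 1–17.

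[10] H. Leclerc, Q. Mérigot, F. Santambrogio, and F. Stra. "Lagrangian discretization of crowd motion and linear diffusion". In: *SIAM Journal on Numerical Analysis* 58 (2020). arXiv: 1905.08507.

[11] M. Ledoux, I. Nourdin, and G. Peccati. "Stein's method, logarithmic Sobolev and transport inequalities". In: *Geometric and Functional Analysis* 25 (2015), pp. 256–306.

[12] Q. Mérigot, F. Santambrogio, and C. Sarrazin. "Non-asymptotic convergence bounds for Wasserstein approximation using point clouds". In: *Advances in Neural Information Processing Systems* 34 (2021). arXiv: 2106.07911.

[13] D. Serre. "Divergence-free positive symmetric tensors and fluid dynamics". In: *Annales de l'Institut Henri Poincaré C* 35 (2018).

[14] V. Strassen. "The existence of probability measures with given marginals". In: *Annals of Mathematical Statistics* 36 (1965), pp. 423–439.

[15] C. Villani. "A short proof of the 'concavity of entropy power'". In: *IEEE Transactions on Information Theory* 46 (2000).

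[16] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[17] A. D. Wyner. "The common information of two dependent random variables". In: *IEEE Transactions on Information Theory* 21 (1975).
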